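# Tail-free priors and censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior under a tail-free prior with full support when each lifetime is either observed exactly or censored at random by an interval $(l,r]$. The posterior concentrates exponentially fast, in a weak sense, near the distributions that the data cannot tell from the true one. The only further assumption is that any exactly observed atom of the lifetime which is also an atom of the censoring endpoints is a splitting point of the prior. Dirichlet priors with full support do not need this assumption. For symmetric Polya trees and right censored data it can be dropped if and only if the parameters are summable. Under a growth condition on the parameters, we also prove a Bernstein–von Mises theorem for Polya trees at continuous lifetime distributions. It covers right censoring on a bounded observable range, and censoring schemes with finitely many intervals on average in which exact observations have probability bounded away from zero.

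*Keywords:* Censored data; Posterior consistency; Tail-free prior; Polya tree; Bernstein–von Mises theorem

## 1. Introduction

Freedman (1963) and Fabius (1964) showed that, with uncensored data, a tail-free prior with full support is consistent at every distribution. For right censored data, Susarla and Van Ryzin (1976) used the Dirichlet process, and Ghosh, Ramamoorthi and Srikanth (1999, Theorem 4) proved that its posterior is weakly consistent. They assumed that the lifetime and censoring distributions have no common atoms, and that the support of the first lies in that of the second. They pointed out that their argument does not extend to Polya trees, for which they needed densities and a Kullback–Leibler condition (their Theorem 6). This paper extends their consistency theorem to all tail-free priors with full support and to general censoring by intervals.

Let $X_1,X_2,\ldots$ be i.i.d. positive lifetimes with distribution $F_0$. The censoring is described by a measure $\gamma$ on intervals $C=(l,r]$, $0\le l<r\le\infty$, such that
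$$\pi(x):=1-\gamma\{C:x\in C\}\ge0\qquad\text{for all }x>0 .$$
Given $X_i=x$, the observation $O_i$ is $x$ itself with probability $\pi(x)$. Otherwise it is an interval $C_i$, drawn from $1_C(x)\gamma(dC)$. The pairs $(X_i,O_i)$ are independent. This is coarsening at random (Heitjan and Rubin, 1991). It includes right, left and double censoring, current status data, and mixed case and partly interval censored data.

Section 2 describes the priors and the imputation of censored lifetimes. Section 3 contains the main result, Theorem 1, which proves consistency for any $\gamma$ and $F_0$ under one condition on ties. It needs no density, Kullback–Leibler or moment condition, and no restriction on the size of the prior parameters. Section 4 specializes to right censoring, where ties are the common atoms mentioned above. There we show that a symmetric Polya tree tolerates all ties exactly when its parameters are summable.

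Section 5 obtains the rate $n^{-1/2}$ and the efficient Gaussian limit for Polya trees, when $F_0$ is continuous and exact observations are frequent enough. A growth condition is now needed. For bounded densities it holds when the parameters at level $m$ are $o(2^m)$, and this cannot be relaxed to $O(2^m)$.

The closest later work concerns other priors or smooth distributions. Under right censoring, Kim and Lee (2001, 2004) proved consistency and Bernstein–von Mises theorems for neutral to the right priors, using conjugacy. Kim (2009) proved a Bernstein–von Mises theorem for the Dirichlet process under double censoring. Castillo and van der Pas (2021) treated histogram and wavelet priors on a Hölder continuous hazard, with a resolution depending on $n$. For interval censoring without exact observations, Ghosal and van der Vaart (2007) gave a rate for the Dirichlet process under regularity conditions, and Jongbloed et al. (2019) proved consistency for concave $F_0$. Castillo (2017) proved a Bernstein–von Mises theorem for Polya trees with uncensored data and Hölder densities. With censoring, a Polya tree on fixed partitions is not conjugate (Neath, 2003), and we know of no earlier Bernstein–von Mises theorem for it.

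Several tools are borrowed. The proof of Theorem 1 is a ratio argument in the manner of Schwartz (1965), carried out on finite partitions as in the large deviation theorem of Ganesh and O'Connell (2000). Imputation is the data augmentation of Tanner and Wong (1987) and Doss (1994). The linearization and Fredholm argument of Section 5 follow work on self-consistent estimators by Chang (1990), Gu and Zhang (1993) and Huang (1999). Gaussian autoregressive limits of imputation schemes are known in parametric models (Nielsen, 2000; Kamatani, 2014). We use such a recursion to identify the limit of the posterior itself.

## 2. Preliminaries

Let $\mathscr F$ be the set of distributions on $\mathbb R^+=(0,\infty)$. We write $F(t)=F(0,t]$ and $F(u)=\int u\,dF$, and $F(\cdot\mid C)$ for $F$ conditioned on $C$. Intervals have the form $(l,r]$, with $(l,\infty]$ read as $(l,\infty)$.

Put $B_\emptyset=\mathbb R^+$. For each finite binary string $w$, split $B_w$ into a left interval $B_{w0}$ and a right interval $B_{w1}$. Let $\mathscr T_m$ be the partition into the $2^m$ cells of level $m$, and let $B_m(x)$ be the cell containing $x$. The set $\mathscr D$ of splitting points is assumed dense in $\mathbb R^+$. Let $\mathscr D_m$ be the set of right endpoints of the cells of level $m$.

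**Definition 1.** A prior $\Pi$ on $\mathscr F$ has *full support* if, for each $m$, the law of $p_m=(F(B):B\in\mathscr T_m)$ charges every nonempty open subset of the simplex. Such a prior is *tail-free* if for each finite sequence $x=(x_i)$ there is a probability $\Pi_x$ on $\mathscr F$ such that, for every $m$,
$$\Pi_x(dp_m)\propto\prod_iF(B_m(x_i))\,\Pi(dp_m).\tag{1}$$

Here $\Pi_x$ is the usual version of the posterior given uncensored data. The definition is met by any prior on $\mathscr F$ under which the variables $V_w=F(B_{w0}\mid B_w)$ are independent, lie in $(0,1)$ and have support $[0,1]$. One updates each $V_w$ separately. Countable additivity is preserved because only finitely many $V_w$ change along a sequence of cells decreasing to the empty set.

A *Polya tree* is such a prior with $V_w\sim\mathrm{Beta}(\alpha_{w0},\alpha_{w1})$ (Lavine, 1992). It is *symmetric* if $\alpha_w=a_{|w|}$. If $\alpha$ is a finite measure with full support, the Dirichlet process $D_\alpha$ is a Polya tree for every sequence of partitions, with $\alpha_w=\alpha(B_w)$ and $\Pi_x=D_{\alpha+\sum\delta_{x_i}}$.

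If $x$ lists the exact observations among $O_1,\ldots,O_n$, the posterior is
$$\Pi_n(dF)\propto\prod_{i\text{ censored}}F(C_i)\;\Pi_x(dF).$$
The normalizing constant is positive, since every interval contains a cell.

Write $F(\cdot\mid O)=\delta_x$ when $O$ is an exact observation $x$. Given $F\sim\Pi_n$, draw independent *imputed lifetimes* $X_i^*\sim F(\cdot\mid O_i)$, and let $P_n^*$ be their empirical distribution. Its conditional mean is
$$T_nF=\frac1n\sum_{i=1}^nF(\cdot\mid O_i),$$
the self-consistency map of Efron (1967) and Turnbull (1976).

**Proposition 1.** *Let $y$ consist of the imputed values of some of the censored lifetimes. Given the data and $y$, the law of $F$ is proportional to $\prod F(C_i)\,\Pi_{x,y}(dF)$, the product being over the remaining censored observations.*

**Proof.** Let $\varphi$ be a bounded function of $p_m$, and let $B$ be a cell of level at least $m$. By (1), for $z\in B$,
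$$\Pi_x(\varphi\,F(B))=\Pi_x(F(B))\,\Pi_{x,z}(\varphi).$$
A monotone class argument gives $\Pi_x(dF)F(dz)=\bar F_x(dz)\Pi_{x,z}(dF)$, where $\bar F_x$ is the mean of $\Pi_x$. The joint law of $(F,y)$ is proportional to
$$\prod_iF(C_i)\prod_j1_{C_j}(y_j)F(dy_j)\,\Pi_x(dF).$$
Apply the identity once for each $y_j$. □

For a Polya tree put $\alpha_w^+=\alpha_{w0}+\alpha_{w1}$. Let $A_m$ be the largest value of the sum of $\alpha_w^+$ over the $m$ proper prefixes $w$ of a string of length $m$. Let $U_{(1)}<\cdots<U_{(n-1)}$ be the order statistics of $n-1$ uniform variables, with $U_{(0)}=0$ and $U_{(n)}=1$. If $P$ is the empirical distribution of $x_1,\ldots,x_n$, then $F^b(t)=U_{(nP(t))}$ is the Bayesian bootstrap, with law $D_{nP}$ (Rubin, 1981; Lo, 1987).

**Proposition 2.** *Let $\Pi$ be a Polya tree. For all $x_1,\ldots,x_n$ and $m\ge1$, one can couple $F\sim\Pi_x$ with $F^b$ so that*
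$$\max_{t\in\mathscr D_m}E|F(t)-F^b(t)|\le\frac{A_m}n,\qquad E\max_{t\in\mathscr D_m}|F(t)-F^b(t)|\le\frac{2(A_m+m^2)}n .$$

**Proof.** Let $N_w$ be the number of $x_i$ in $B_w$. Take independent gamma variables $\Gamma_w$ and $g_w$ with shapes $N_w$ and $\alpha_w$, where shape zero means the value zero. The splitting variables of $F$ and $F^b$ can be realized as
$$V_w=\frac{\Gamma_{w0}+g_{w0}}{\Gamma_{w0}+\Gamma_{w1}+g_{w0}+g_{w1}},\qquad V_w^b=\frac{\Gamma_{w0}}{\Gamma_{w0}+\Gamma_{w1}},$$
with $V^b_w$ arbitrary if $N_w=0$. Then
$$|V_w-V_w^b|\le\zeta_w:=\frac{g_{w0}+g_{w1}}{\Gamma_{w0}+\Gamma_{w1}+g_{w0}+g_{w1}}.$$
Here $\zeta_w\sim\mathrm{Beta}(\alpha_w^+,N_w)$ is independent of $F^b(B_w)\sim\mathrm{Beta}(N_w,n-N_w)$. Telescoping along the cells containing $t\in\mathscr D_m$ gives
$$|F(t)-F^b(t)|\le\sum_{|w|<m,\ t\in B_w}F^b(B_w)\zeta_w .$$

For an integer $p\ge1$, a $\mathrm{Beta}(a,b)$ variable has $L^p$ norm at most $(a+p-1)/(a+b+p-1)$. So each summand has norm at most $(\alpha_w^++p-1)/n$. Taking $p=1$ gives the first bound. Taking $p=m$ gives the second, since $\mathscr D_m$ has $2^m$ points. □

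## 3. Interval censored data

The law $Q_0$ of an observation is the sum of an exact part and a censored part,
$$\mu(dx)=\pi(x)F_0(dx),\qquad\nu(dC)=F_0(C)\gamma(dC).$$
Call $c\in\mathbb R^+$ a *tie* if $\mu\{c\}>0$ and $\gamma\{l=c\text{ or }r=c\}>0$. There are no ties if $F_0$ is continuous, if $\pi\equiv0$, or if the endpoints have no atoms in $\mathbb R^+$.

In general $F_0$ is not identifiable. Let $F_1$ be the restriction of $F_0$ to $\{\pi>0\}$, and put
$$d(F)=\int\big(F_0(C)-F(C)\big)^+\gamma(dC).$$
A distribution $F$ gives the observations the law $Q_0$ if and only if $d(F)=0$ and $F\ge F_1$ as measures. Indeed, these conditions say that the law under $F$ is at least $Q_0$, and both have mass one. The posterior comes to satisfy both conditions approximately.

**Theorem 1.** *Let $\Pi$ be tail-free with full support, and suppose that every tie belongs to $\mathscr D$. For each $\varepsilon>0$ and each finite union $S$ of cells there is $\kappa>0$ such that, almost surely, for all large $n$,*
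$$\Pi_n\{F:\ d(F)>\varepsilon\ \text{ or }\ F(S)<F_1(S)-\varepsilon\}\le e^{-\kappa n}.$$

**Proof.** Call this set $\mathscr A$. Choose $\beta\in(0,1)$ with $F_0\{0<\pi<\beta\}\le\varepsilon/2$, and put $\theta=\beta\varepsilon/2$. Choose $\eta\in(0,1/4)$ with
$$3\eta-\log(1-3\eta)<\theta^2/16,$$
and then $b>0$ with $b\le\min(\eta,\theta/2)$ and $b\log(1/\eta)\le\eta$. We shall set aside a fraction less than $b$ of the observations and condition on their imputed values.

*Step 1: the observations set aside.* Choose $s>0$ with $\nu\{F_0(C)<s\}<b/3$, and let $\mathscr C=\{C:F_0(C)\ge s\}$. Then $\gamma(\mathscr C)\le1/s$. Define a finite measure on $\mathbb R^+$ by
$$\lambda(E)=\gamma\{C\in\mathscr C:l\in E\}+\gamma\{C\in\mathscr C:r\in E\}.$$
Call a cell *heavy* if its interior has $\lambda$-measure greater than $\eta$, and let $H_m$ be the union of the heavy cells of level $m$. The sets $H_m$ decrease. A point $c$ of their intersection satisfies $c\notin\mathscr D$ and $\lambda\{c\}\ge\eta$. There are finitely many such points and none is a tie, so $\mu(H_m)\to0$.

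Form $F^{(m)}$ from $F_0$ by moving the mass at each $x\in\{\pi=0\}$ into the cell immediately to the left of $B_m(x)$, when there is one. Thus $F^{(m)}\ge F_1$. Let $C^-$ be the union of the cells of level $m$ contained in $C$.

If $x\in C$ and $\pi(x)=0$, the new position of $x$ lies in $C^-$ for large $m$. If $x\in C$ and $\pi(x)>0$, then $x\in C^-$ for large $m$ unless $x=r\notin\mathscr D$. By the assumption on ties, the intervals with $r\notin\mathscr D$ and $F_1\{r\}>0$ form a $\gamma$-null set. Fatou's lemma therefore gives $\liminf_mF^{(m)}(C^-)\ge F_0(C)$ for $\nu$-almost every $C$.

Fix $m$ so large that $S$ is a union of cells of level $m$, $\mu(H_m)<b/3$, and
$$\nu\{C:F^{(m)}(C^-)<(1-\eta)F_0(C)\}<b/3 .$$
An exact observation $x$ is *good* if $x\notin H_m$ and $\mu(B_m(x))>0$. An interval $C$ is *good* if $C\in\mathscr C$ and $F^{(m)}(C^-)\ge(1-\eta)F_0(C)$. The other observations are *bad*, and have probability less than $b$. Put
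$$\rho_F(x)=\frac{F(B_m(x))}{F_1(B_m(x))},\qquad\rho_F(C)=\frac{F(C)}{F_0(C)}$$
on good observations, and $\rho_F=1$ on bad ones. Let $R_n=\sup_{F\in\mathscr A}\prod_{i\le n}\rho_F(O_i)$.

*Step 2: a bound that holds for every imputation.* Condition on the imputed values $y$ of the bad intervals. Suppose there are $k$ bad observations, and $k_B$ of their exact or imputed lifetimes lie in $B\in\mathscr T_m$. The function $\xi(F)=\prod_BF(B)^{k_B}$ attains its maximum $\xi^*$ over the simplex at $q=(k_B/k)$. If $k=0$, take any $q$.

Let $e(F)$ be the product of $\rho_F$ over the good exact observations. By (1), the law of $p_m$ under $\Pi_{x,y}$ has density $e\xi/\Pi(e\xi)$ with respect to its prior law. By Proposition 1, the conditional posterior is proportional to $\prod\rho_F(C_i)\,\Pi_{x,y}(dF)$, the product being over the good intervals. On $\mathscr A$ this product is at most $R_n/e(F)$. Everywhere it is at least $\prod F(C_i^-)/F_0(C_i)$. Both bounds are functions of $p_m$, so
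$$\Pi_n(\mathscr A\mid y)\le\frac{R_n\,\xi^*}{\int e(F)\,\xi(F)\prod\{F(C_i^-)/F_0(C_i)\}\,\Pi(dF)} .$$

Restrict the integral to the set on which
$$F(B)\ge(1-2\eta)F^{(m)}(B)+\eta q_B\qquad\text{for all }B\in\mathscr T_m .$$
This set contains a ball of the simplex of radius $\eta2^{-m}$ in the maximum norm. By full support and compactness, its prior probability is at least some $c_0>0$ that does not depend on $q$. On it each good observation contributes a factor at least $1-3\eta$, and $\xi\ge\eta^k\xi^*$. The resulting bound does not involve $y$, and hence
$$\Pi_n(\mathscr A)\le c_0^{-1}(1-3\eta)^{-n}\eta^{-k}R_n.\tag{2}$$

*Step 3: the size of $R_n$.* The functions $\sqrt{\rho_F}$, $F\in\mathscr F$, are uniformly bounded. On exact observations they are constant on cells. On good intervals they equal $\{(F(r)-F(l))/F_0(C)\}^{1/2}$, with $F_0(C)\ge s$. Bounded monotone functions have finite $L^1$ bracketing numbers, so this class does too, and it obeys the uniform strong law (van der Vaart and Wellner, 1996, Theorems 2.7.5 and 2.4.1). Since $\log z\le2(\sqrt z-1)=(z-1)-(\sqrt z-1)^2$, almost surely
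$$\limsup_n\frac1n\log R_n\le\sup_{F\in\mathscr A}\big\{Q_0(\rho_F-1)-Q_0(\sqrt{\rho_F}-1)^2\big\}.\tag{3}$$

Let $g(x)=\gamma\{C\in\mathscr C:x\in C\}$, so that $\pi\le1-g$. An interval containing some but not all points of a cell has an endpoint in its interior. Thus $g$ varies by at most $\eta$ on a cell $B$ that is not heavy. If also $\mu(B)>0$, then for $x\in B$,
$$\mu(B)/F_1(B)\le\sup_B\pi\le1-g(x)+\eta .$$
Summing over these cells,
$$\int_{\text{good}}\rho_F\,dQ_0\le\sum_BF(B)\frac{\mu(B)}{F_1(B)}+\int g\,dF\le1+\eta .$$
Therefore $Q_0(\rho_F-1)\le\eta+b$.

For the second term in (3), note that $d(F)\le b+Q_0(1-\rho_F)^+$. Also, summing over the cells $B\subset S$ of level $m$ with $F_1(B)>0$,
$$F_1(S)-F(S)-\frac\varepsilon2\le\sum_BF_0(B\cap\{\pi\ge\beta\})\Big(1-\frac{F(B)}{F_1(B)}\Big)^+\le\frac{b+Q_0(1-\rho_F)^+}\beta .$$
So $Q_0(1-\rho_F)^+\ge\theta-b\ge\theta/2$ on $\mathscr A$. Since $(1-z)^+\le2|1-\sqrt z|$, this gives $Q_0(\sqrt{\rho_F}-1)^2\ge\theta^2/16$.

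Finally, $k\le bn$ eventually, almost surely. By (2) and (3),
$$\limsup_n\frac1n\log\Pi_n(\mathscr A)\le-\frac{\theta^2}{16}+3\eta-\log(1-3\eta)<0 .\qquad\square$$

**Corollary 1.** *Let $\Pi$ be tail-free with full support.*

1. *If $\pi>0$ almost everywhere $[F_0]$ and all ties lie in $\mathscr D$, the posterior is weakly consistent at $F_0$.*
2. *Suppose a finite random set of inspection times $Y_1<\cdots<Y_K$ is independent of the lifetime, and only the interval between inspections containing the lifetime is seen. Then, for every $F_0$, the posterior is consistent for the loss $E_Y\max_j|F(Y_j)-F_0(Y_j)|$. It is weakly consistent if every open interval contains an inspection time with positive probability.*
3. *If $\Pi=D_\alpha$ and $\alpha$ has full support, then Theorem 1 and assertion 1 hold for every $F_0$ and $\gamma$ with no assumption on ties, and $S$ may be any finite union of intervals.*

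**Proof.** In 1 we have $F_1=F_0$. Apply the theorem to $(0,t]$ and to its complement, for $t\in\mathscr D$.

In 2, $\gamma$ is the expected counting measure of the $K+1$ intervals and $\pi\equiv0$, so there are no ties. The maximum is at most the sum of $(F_0(C)-F(C))^+$ over these intervals, and so the loss is at most $d(F)$. For weak consistency, bracket a continuity point of $F_0$ between nearby inspection times.

In 3, the posterior does not depend on the partitions. Choose them so that $\mathscr D$ contains the countably many ties and the endpoints of $S$. □

## 4. Right censored data

Let $Y\sim G_0$ be independent of $X$, and suppose we see $Z=X\wedge Y$ and whether $X\le Y$. Then $\gamma$ is the law of $(Y,\infty)$ and $\pi(x)=G_0[x,\infty)$. The ties are the common atoms of $F_0$ and $G_0$. Let $J=\{t:G_0[t,\infty)>0\}$.

**Theorem 2.** *Let $\Pi$ be tail-free with full support, and let every common atom of $F_0$ and $G_0$ lie in $\mathscr D$. For $t\in\mathscr D\cap J$ and $\varepsilon>0$, the probability $\Pi_n\{|F(t)-F_0(t)|>\varepsilon\}$ tends to zero exponentially fast, almost surely. If $F_0(J)=1$, the posterior is weakly consistent.*

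**Proof.** Choose $s\in\mathscr D\cap J$ with $s\ge t$ and $F_0(J\cap(s,\infty))<\varepsilon$. This is possible because, if $J$ has a largest point and that point is an atom of $F_0$, it is a common atom and lies in $\mathscr D$. By Theorem 1, outside a set of exponentially small posterior probability,
$$F(t)\ge F_0(t)-\varepsilon,\qquad F(t,s]\ge F_0(t,s]-\varepsilon,\qquad d(F)<\varepsilon\,G_0[s,\infty).$$
Since $G_0(J)=1$, the last inequality yields $y\in J$ with $y\ge s$ and
$$F(y,\infty)\ge F_0(y,\infty)-\varepsilon\ge F_0(s,\infty)-2\varepsilon .$$
Hence $F(t,\infty)\ge F_0(t,\infty)-3\varepsilon$, and $|F(t)-F_0(t)|\le3\varepsilon$. The final assertion is Corollary 1. □

For base measures with full support, this contains Theorem 4 of Ghosh et al. (1999). For Polya trees it gives consistency for the lifetime distribution without the densities and the Kullback–Leibler condition of their Theorem 6.

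Common atoms are harmless for the Dirichlet process. The next theorem shows that for the commonly used Polya trees they are a real obstruction.

**Theorem 3.** *Let $\Pi$ be a symmetric Polya tree with parameters $a_m$.*

1. *If $\sum a_m<\infty$, then for all $F_0$, $G_0$ and $\tau$ with $P(Z>\tau)>0$, and all $\varepsilon>0$,*
$$\Pi_n\Big\{\sup_{t\le\tau}|F(t)-F_0(t)|>\varepsilon\Big\}\to0\quad\text{almost surely}.$$
2. *If $\sum a_m=\infty$, there are $F_0$, a distribution $G_0$ with unbounded support, and a continuity point $t$ of $F_0$ with $P(Z>t)>0$, such that almost surely the posterior mean of $F(t)$ does not converge to $F_0(t)$.*

**Proof.** *Part 1.* Suppose a random distribution function $H$ and a fixed one $H_0$ satisfy $E|H(t)-H_0(t)|\le s$ for all $t$. The same bound holds for left limits. Using the quantiles of $H_0$ at levels $j/k$, we get $E\sup|H-H_0|\le2ks+1/k$ for every $k$.

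Given the data and all the $X_i^*$, Propositions 1 and 2 give
$$E|F(t)-P_n^*(t)|\le\frac{\sup_mA_m}n+n^{-1/2},$$
first for $t\in\mathscr D$ and then for all $t$. Given the data and $F$, we have $E|P_n^*(t)-T_nF(t)|\le n^{-1/2}$. So, whatever the data, $\chi_F=T_nF-F$ tends to zero uniformly in posterior probability. Also $\sup|\chi_{F_0}|\to0$ almost surely, by the Glivenko–Cantelli argument, since $T_nF_0$ is an average of i.i.d. distribution functions with mean $F_0$.

It remains to recover $F$ from $\chi_F$. We use a perturbed form of the Kaplan–Meier product formula (cf. Peterson, 1977). Put $\bar F=1-F$ and $H_n(t)=n^{-1}\#\{i:Z_i>t\}$. Let $\nu_n$ put mass $1/n$ at each censored $Z_i$, and let $L(t)=1-\int_{(0,t]}d\nu_n/\bar F$. The definition of $T_n$ gives $\bar FL=H_n+\chi_F$.

Suppose $H_n(\tau)\ge2\delta$ and $|\chi_F|\le\delta$. Then, for $z\le\tau$,
$$L(z-)=L(z)\Big(1+\frac{\nu_n\{z\}}{H_n(z)+\chi_F(z)}\Big),$$
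and therefore, for $t\le\tau$,
$$\bar F(t)=\big(H_n(t)+\chi_F(t)\big)\prod_{z\le t}\Big(1+\frac{\nu_n\{z\}}{H_n(z)+\chi_F(z)}\Big).$$
The right side is Lipschitz in $\chi_F$ for the supremum norm, with a constant depending only on $\delta$. Take $\delta=P(Z>\tau)/3$ and compare the formulas for $F$ and $F_0$.

*Part 2.* Let $t$ be the first splitting point. Take $c\in B_0\setminus\mathscr D$, to be specified, and $c'>t$. Let $F_0$ give mass $1/2$ to each of $c$ and $c'$. Let $G_0$ give mass $1/2$ to $c$ and spread the rest over $(c',\infty)$ with unbounded support. There are $N$ exact observations at $c$ and $N'$ observations censored at $c$, with $N/n\to1/2$ and $N'/n\to1/4$. All others are exact at $c'$.

Put $p=F(t)$ and $\theta=F((c,\infty)\mid B_0)$. These are independent under $\Pi_x$, and the posterior is proportional to $(1-p+p\theta)^{N'}\Pi_x$. This factor increases with $\theta$. So the posterior mean of $\theta$ given $p$ is at least its mean $\theta_N$ under $\Pi_x$.

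Given $F$, a censored lifetime is imputed in $B_0$ with probability $p\theta/(1-p+p\theta)\ge p\theta$. By Proposition 1, the posterior mean $\bar p_n$ of $p$ satisfies
$$\bar p_n\ge\frac{N+N'\theta_N\,\bar p_n}{n+2a_1}.$$
As $n$ grows, $N$ runs through all positive integers. So $\bar p_n\to1/2$ would force $\theta_N\to0$.

Let $c_1=0,c_2,c_3,\ldots$ be the binary string of the cells containing $c$, and put $s_j=a_j/(2a_j+N)$. The mass to the right of $c$ lies in the sibling cells at those levels where $c_m=0$. Thus
$$\theta_N=\sum_{m\ge2,\ c_m=0}s_m\prod_{2\le j<m}(1-s_j).$$
Since $\sum s_j=\infty$, the same sum taken over all $m\ge2$ equals one. Consider the two points whose digits $c_2,c_3,\ldots$ alternate. Neither lies in $\mathscr D$, and their values of $\theta_N$ add up to one. For at least one of them $\limsup\theta_N\ge1/2$, and we take this point as $c$. □

**Remark 1.** Part 1 uses the prior only through Proposition 1 and the bound on $E|F(t)-P_n^*(t)|$. It therefore also applies to $D_\alpha$ without full support, whenever the posterior is defined. The bound is then $\alpha(\mathbb R^+)/n+n^{-1/2}$.

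## 5. Asymptotic normality

We now assume that $F_0$ is continuous, so that there are no ties. For $\tau\in\mathscr D\cup\{\infty\}$, let $\bar\gamma$ be the restriction of $\gamma$ to the intervals with $l<\tau$ and $F_0(C)>0$. Put $\bar\pi(x)=1-\bar\gamma\{C:x\in C\}$. We assume one of the following.

* **(C1)** $\tau=\infty$, $\bar\gamma$ is finite and $\inf\bar\pi>0$.
* **(C2)** The data are right censored and $\tau\in\mathscr D\cap J$.

In both cases $\bar\gamma$ is finite and $\bar\pi\ge\delta$ for some $\delta>0$. Condition (C1) covers double censoring with $\inf\bar\pi>0$. It also covers partly interval censored data in which a fixed positive fraction of subjects is observed exactly, and the others have a finite expected number of inspections.

Let $\mathscr V$ be the space of left continuous functions of bounded variation that are constant on $(\tau,\infty)$. Each is uniquely of the form $u=\int1_{(0,t]}\,\lambda_u(dt)$ for a finite signed measure $\lambda_u$ on $(0,\tau]\cup\{\infty\}$. With $\|u\|_{\mathscr V}$ the total variation of $\lambda_u$, this is a Banach algebra. It contains $\bar\pi$, $1/\bar\pi$, and the indicator of each interval retained in $\bar\gamma$, the last with norm at most 2.

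For a signed measure $h$ of total mass zero put $\|h\|=\sup_{t\le\tau}|h(t)|$. Then $|h(u)|\le\|h\|\,\|u\|_{\mathscr V}$. An interval inside $(\tau,\infty)$ gives $F(u\mid C)=u(\infty)$ for every $F$, so on $\mathscr V$ it acts as an exact observation.

Define
$$Ku=\int1_C\,F_0(u\mid C)\,\bar\gamma(dC),\qquad Iu=\bar\pi u+Ku,\qquad Mu=u-Iu .$$
With the inner product of $L^2(F_0)$, direct calculation gives
$$\langle u,Iv\rangle=E\{F_0(u\mid O)F_0(v\mid O)\},\qquad\langle u,Mv\rangle=\int\mathrm{Cov}_{F_0}(u,v\mid C)\,F_0(C)\,\bar\gamma(dC).$$
So $I$ is the information operator, $M$ is symmetric, $M1=0$, and $0\le\langle u,Mu\rangle\le(1-\delta)\|u\|_2^2$. In particular $\|Mu\|_2\le(1-\delta)\|u\|_2$.

**Lemma 1.** *The operator $I$ has a bounded inverse on $\mathscr V$.*

**Proof.** By Helly's theorem, a bounded sequence in $\mathscr V$ has a pointwise convergent subsequence $u_j$. Along it,
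$$\|Ku_j-Ku_k\|_{\mathscr V}\le2\int|F_0(u_j-u_k\mid C)|\,d\bar\gamma\to0 .$$
Thus $K$ is compact, while multiplication by $\bar\pi$ is invertible. If $Iu=0$, then $u=0$ almost everywhere $[F_0]$, since $\langle u,Iu\rangle\ge\delta\|u\|_2^2$. Then $Ku=0$, so $\bar\pi u=0$ and $u=0$ everywhere. The Fredholm alternative completes the proof. □

Put $u_t=I^{-1}1_{(0,t]}$, so that $F_0(u_t)=F_0(t)$, and let
$$\hat F_n(t)=\frac1n\sum_{i=1}^nF_0(u_t\mid O_i).$$
The summand, less $F_0(t)$, is both a score and an influence function for $F(t)$. It is therefore the efficient influence function. Let $\mathbb G$ be the centred Gaussian process with covariance $\langle u_s,1_{(0,t]}\rangle-F_0(s)F_0(t)$. Let $\omega_m$ be the largest $F_0$-probability of a cell of level $m$ contained in $(0,\tau]$.

**Theorem 4.** *Let $F_0$ be continuous, let (C1) or (C2) hold, and let $\Pi$ be a Polya tree with*
$$(A_m+m^2)\,\omega_{m-1}\to0.\tag{4}$$
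*Then $\sqrt n(\hat F_n-F_0)$ converges weakly to $\mathbb G$ in $\ell^\infty[0,\tau]$. The bounded Lipschitz distance between the posterior law of $\sqrt n(F-\hat F_n)$ and the law of $\mathbb G$ tends to zero in probability.*

*The centring $\hat F_n$ may be replaced by any uniformly consistent estimator satisfying $\tilde F_n=T_n\tilde F_n$ on $(0,\tau]$. Under (C2) the Kaplan–Meier estimator is one such.*

Below, $o_P$ and $O_P$ refer to the joint law of the data and the posterior draws, with outer probability where needed. Call a sequence of processes on $[0,\tau]$ *regular* if it is uniformly bounded in probability and asymptotically equicontinuous for the semimetric $|F_0(s)-F_0(t)|$. Regular sequences are asymptotically tight.

We use two standard facts (van der Vaart and Wellner, 1996, Theorem 2.7.5, Section 2.10 and Theorem 2.11.1).

* Functions with uniformly bounded supremum and variation form a Donsker class. Sums and products of uniformly bounded Donsker classes are Donsker.
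* For a triangular array of independent variables whose average distribution function tends to $F_0$ uniformly on $[0,\tau]$, the centred empirical process is regular.

The process $W_0=\sqrt n(T_nF_0-F_0)$ is regular and has a Gaussian limit. Indeed, $F_0((0,t]\mid O)$ increases with $t$ and its increments have second moment at most $F_0(s,t]$, so these functions form a Donsker class by bracketing.

**Lemma 2.** *Let $F$ be a random distribution, depending on $n$, that is positive on the observed intervals. Suppose $h=F-F_0$ satisfies $\|h\|=o_P(1)$. Then, uniformly in $\|u\|_{\mathscr V}\le1$,*
$$\sqrt n\,(F-T_nF)(u)=\sqrt n\,h(Iu)-W_0(u)+o_P(1+\sqrt n\|h\|).$$

**Proof.** Let $\gamma_n$ put mass $1/(nF_0(C_i))$ at each observed interval retained in $\bar\gamma$. Its mean is the finite measure $\bar\gamma$. For these intervals,
$$F(u\mid C)-F_0(u\mid C)=\frac{h(u1_C)-h(C)F(u\mid C)}{F_0(C)}.\tag{5}$$
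Put $\varphi(C)=h(u1_C)-h(C)F_0(u\mid C)$. Then $|\varphi|\le4\|h\|$ and $\int\varphi\,d\bar\gamma=h(Mu)$. By (5),
$$(T_nF-T_nF_0)(u)-h(Mu)=\int\varphi\,d(\gamma_n-\bar\gamma)-\int h(C)\{F(u\mid C)-F_0(u\mid C)\}\,d\gamma_n .$$
It suffices to show that the right side is $o_P(n^{-1/2}+\|h\|)$.

Fix $\eta>0$. The intervals with $F_0(C)<\eta$ contribute at most $8\|h\|\,(\gamma_n+\bar\gamma)\{F_0(C)<\eta\}$. The last factor tends to $2\bar\gamma\{F_0(C)<\eta\}$, which is small for small $\eta$.

On the other intervals, the second integral is $O_P(\|h\|^2/\eta)$ by (5). The first is $n^{-1/2}$ times the empirical process evaluated at $\varphi(C)1\{F_0(C)\ge\eta\}/F_0(C)$. Each of $h(u1_C)$, $h(C)$ and $F_0(u1_C)$ has the form $\Phi(r)-\Phi(l)$, with $\Phi(0)=0$ and $\Phi$ of variation at most 2. So these functions lie in a fixed Donsker class. They are bounded by $4\|h\|/\eta=o_P(1)$, and the first integral is therefore $o_P(n^{-1/2})$ by asymptotic equicontinuity. Let $n\to\infty$ and then $\eta\to0$. □

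**Proof of Theorem 4.** The maps $u_t$ are bounded in $\mathscr V$ by Lemma 1. Hence $W\mapsto\big(W(u_t)\big)_{t\le\tau}$ is a bounded linear map for the supremum norm. Since $\sqrt n(\hat F_n(t)-F_0(t))=W_0(u_t)$, the first assertion follows.

If $\tilde F_n$ is consistent and self-consistent, Lemma 2 with $u=u_t$ gives first $\sqrt n\|\tilde F_n-F_0\|=O_P(1)$, and then $\sqrt n\|\tilde F_n-\hat F_n\|=o_P(1)$. The Kaplan–Meier estimator has both properties (Efron, 1967; Stute and Wang, 1993). It remains to treat the posterior.

*Step 1: the two imputation errors.* Let $F\sim\Pi_n$ and $h=F-F_0$. By Corollary 1 or Theorem 2, and the continuity of $F_0$, we have $\|h\|=o_P(1)$. Put
$$W_1=\sqrt n(F-P_n^*),\qquad W_2=\sqrt n(P_n^*-T_nF).$$
By Lemma 2, uniformly over bounded subsets of $\mathscr V$,
$$\sqrt n\,h(Iu)=W_0(u)+W_1(u)+W_2(u)+o_P(1+\sqrt n\|h\|).\tag{6}$$

Lemma 2 also shows that $\|T_nF-F_0\|=o_P(1)$. Given the data and $F$, the $X_i^*$ are independent with average distribution $T_nF$. So $W_2$ is regular, and $\|P_n^*-F_0\|=o_P(1)$. By (5), applied to $u$ and $u^2$, the conditional variance of $W_2(u)$ tends in probability to $\langle u,Mu\rangle$. Its summands are bounded, and hence for $u\in\mathscr V$,
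$$E\big(e^{iW_2(u)}\mid\text{data},F\big)=e^{-\langle u,Mu\rangle/2}+o_P(1).\tag{7}$$

For fixed $\varepsilon>0$, let $m$ be the largest integer with $A_m+m^2\le\varepsilon\sqrt n$. Then $m\to\infty$, and $\sqrt n\,\omega_m\to0$ by (4). Letting $\varepsilon$ decrease slowly, we obtain $m=m_n\to\infty$ with
$$(A_m+m^2)/\sqrt n\to0,\qquad\sqrt n\,\omega_m\to0 .$$
For large $n$, $(0,\tau]$ is a union of cells of level $m$. Below, $B$ ranges over these cells.

Given the data and the $X_i^*$, couple $F$ with the Bayesian bootstrap as in Proposition 2. Put
$$W^b(t)=\sqrt n\,\{U_{(nP_n^*(t))}-P_n^*(t)\}.$$
The uniform quantile process tends to a Brownian bridge. So $W^b$ is regular, and its conditional law tends in probability to that of the $F_0$-Brownian bridge. By Proposition 2, $W_1-W^b=o_P(1)$ uniformly on $\mathscr D_m$. In particular $\max_B|W_1(B)|=o_P(1)$.

Let $e_n=\max_BF(B)$. If $t\in B$ and $a$ is the left endpoint of $B$, then
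$$|W_1(t)-W_1(a)|\le\sqrt n\max\{F(B),P_n^*(B)\}\le\sqrt n\,e_n+|W_1(B)|.$$
Consequently,
$$\|W_1-W^b\|\le\sqrt n\,e_n+o_P(1).\tag{8}$$

*Step 2: the rate.* Taking $u=u_t$ in (6) and using (8) gives
$$\sqrt n\|h\|=O_P(1+\sqrt n\,e_n).$$
Next take $u=1_B$. The three processes in (6) are $o_P(1)$ at $1_B$, uniformly in $B$. On the other side,
$$h(I1_B)\ge\delta F(B)-\omega_m-2\|h\|\int\min\{1,\omega_m/F_0(C)\}\,d\bar\gamma ,$$
and the integral tends to zero. Hence
$$\sqrt n\,e_n=o_P(1+\sqrt n\|h\|).$$
Together, the two estimates give $\sqrt n\|h\|=O_P(1)$ and $\sqrt n\,e_n=o_P(1)$. By (8), $W_1$ is regular, and for $u\in\mathscr V$,
$$E\big(e^{iW_1(u)}\mid\text{data},X^*\big)=e^{-\mathrm{Var}_{F_0}(u)/2}+o_P(1).\tag{9}$$

*Step 3: the limit.* For $u\in\mathscr V$ put $\mathbb Z_n(u)=\sqrt n\,h(u)-W_0(I^{-1}u)$. Then $\mathbb Z_n(1_{(0,t]})=\sqrt n(F(t)-\hat F_n(t))$, and (6) becomes
$$\mathbb Z_n(Iu)=W_1(u)+W_2(u)+o_P(1),\tag{10}$$
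uniformly over bounded sets. Taking $u=u_t$ shows that $\sqrt n(F-\hat F_n)$ is asymptotically tight under the joint law. It is therefore enough to prove convergence in probability of its finite-dimensional posterior characteristic functions.

Let $\psi_n(u)=E(e^{i\mathbb Z_n(u)}\mid\text{data})$. Since $\mathbb Z_n$ vanishes on constants, we may assume $F_0(u)=0$. This property is preserved by $M$. By (10),
$$\mathbb Z_n(u)-W_1(u)=\mathbb Z_n(Mu)+W_2(u)+o_P(1).$$
The left side is a function of the data and the $X_i^*$. The term $\mathbb Z_n(Mu)$ is a function of the data and $F$. Conditioning first as in (9) and then as in (7), we get
$$\psi_n(u)=\exp\{-\tfrac12\langle u,u+Mu\rangle\}\,\psi_n(Mu)+o_P(1).$$
Iterating a fixed number $k$ of times gives
$$\psi_n(u)=\exp\Big\{-\frac12\sum_{j<2k}\langle u,M^ju\rangle\Big\}\,\psi_n(M^ku)+o_P(1).$$

As $k\to\infty$, the sum tends to $\langle u,I^{-1}u\rangle$. Also $M^ku=Iv_k$, where $v_k=M^kI^{-1}u$ and $\|v_k\|_2\to0$. By (7) and (9), each of $W_1(v_k)$ and $W_2(v_k)$ is asymptotically centred normal with variance at most $\|v_k\|_2^2$. So (10) gives
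$$\limsup_nE|\psi_n(M^ku)-1|\le2\|v_k\|_2 .$$
It follows that $\psi_n(u)\to\exp\{-\langle u,I^{-1}u\rangle/2\}$ in probability. For $u=\sum c_j\{1_{(0,t_j]}-F_0(t_j)\}$, this limit is $E\exp\{i\sum c_j\mathbb G(t_j)\}$. □

The following examples illustrate (4). Let $\Lambda$ be the distribution giving mass $2^{-m}$ to each cell of level $m$. It is the mean of every symmetric Polya tree.

**Example 1.** If the parameters grow polynomially in $m$, as for the common choice $a_m=m^2$, then (4) holds whenever $F_0$ is Hölder continuous of some positive order as a function of $\Lambda(t)$. Singular $F_0$ are allowed. If $F_0$ has a bounded density with respect to $\Lambda$, it suffices that $\max_{|w|=m}\alpha_w=o(2^m)$.

**Example 2.** Let $\Pi=D_\alpha$, where $\alpha$ has full support. Split first at $\tau$ if it is finite. Thereafter split each cell at its median for $F_0+H$, where $H$ is a continuous, strictly increasing distribution function. Then $\omega_m=O(2^{-m})$ and $A_m\le m\,\alpha(\mathbb R^+)$. So, under (C1) or (C2), Theorem 4 holds at every continuous $F_0$.

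**Example 3.** The order $o(2^m)$ in Example 1 cannot be replaced by $O(2^m)$, even without censoring. Take $a_m=2^m$, and let $F_0=\Lambda(\cdot\mid(0,c])$, where $\Lambda(c)=1/3$. Then $\hat F_n(c)=1$ and $\mathbb G(c)=0$.

Choose $m$ even with $\sqrt n/32\le2^m<\sqrt n/8$, and let $B=B_m(c)$. Then $F_0(B)=2^{-m}$, and the right child of $B$ lies to the right of $c$. Proposition 2 gives
$$E|F(B)-F^b(B)|\le2^{m+3}/n\le2^{-m}/8,$$
while $2^mF^b(B)\to1$ in probability. So $F(B)\ge2^{-m-1}$ with posterior probability at least $3/4-o_P(1)$.

The share of the right child has law $\mathrm{Beta}(2^{m+1},2^{m+1}+N)$, where $N\sim n2^{-m}\le2^{m+10}$ is the number of observations in $B$. This share is bounded away from zero in probability. Hence $\sqrt n(1-F(c))$ does not tend to zero under the posterior, and the conclusion of Theorem 4 fails.
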